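# Dropout Error, Linear Regions, and the Width-Free Capacity of Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many binary labels a ReLU network can fit under standard dropout when neither its width nor its weights are restricted. The network has $d$ inputs and $L$ hidden layers of equal width $m$. Each of its $M=Lm$ hidden units is retained with a fixed probability. Every point must be misclassified with probability at most $e^{-M/K}$, where $2\le K\le M/3$. For fixed $d$ and $L\ge5$, we prove that the capacity, maximized over all widths, lies between $K^{d(L-4)-o(1)}$ and $K^{dL+o(1)}$ as $K\to\infty$.

The upper bound gives a $\tilde O(1/n)$ generalization bound free of the width, the norms and the data distribution. It applies to the trained network when a small, input-dependent set of additional units is dropped at test time. We show that no such bound holds for the usual inference rules. Finally, networks of a large fixed depth fit $m^{2-O(1/L)}$ arbitrary labels, nearly their parameter count, even with dropout error $\exp(-m^{1-O(1/L)})$.

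## 1. Introduction

Dropout (Hinton et al., 2012) was introduced to keep large networks from overfitting. It masks hidden units at random during training, so that a prediction cannot rest on a few of them. The hope behind it is that a network which works under this handicap is effectively small, however many units it has.

Existing theory does not say whether that hope is justified for deep networks. Wager et al. (2013; 2014) analyze linear models. The deep bounds of Wan et al. (2013) and Gao & Zhou (2016) assume bounded weight norms, which dropout does not enforce (Helmbold & Long, 2017).

Mou et al. (2018) asked for guarantees that need neither norms nor a model of the data. They proposed comparing the test risk with the training risk *under dropout*. They obtained a $1/n$ complexity term for one hidden layer, with bounded outputs and an idealized dropout variance, and left deeper networks open. Their bound grows with the width. Arora et al. (2021) bound Rademacher complexity through the explicit dropout regularizer, also for one hidden layer. At any depth one can freeze a mask and count parameters (Bartlett et al., 2019; see also Yao, 2026), but this again grows with the width.

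Width-independent results for deep networks rest on other hypotheses. Golowich et al. (2018) bound norms. Czumaj & Sohler (2025) sample units, and Rauchwerger et al. (2026) apply the weak regularity lemma, both for bounded weights. Wang et al. (2026) compress networks with analytic activations. We know of no earlier capacity bound for deep ReLU networks in which the dropout error replaces both the width and the norms.

This paper gives such a bound and a nearly matching lower bound. The relevant quantity is

$$K=\frac{\text{number of hidden units}}{\log(1/\text{dropout error})}.$$

Its inverse acts as a margin, much as the decay rate of the training loss does in boosting (Schapire et al., 1998).

### 1.1. Our Contribution

Throughout, the task is binary classification, the keep probability is fixed, and only hidden units are dropped.

1. In Section 3, we prove a regularity lemma for arbitrary ReLU networks. Switching off an input-dependent $\gamma$-fraction of each layer leaves a function with $\tilde O(d^3/\gamma)^{dL}$ affine pieces, whatever the width and weights (Theorem 1).

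2. In Section 4, we deduce a generalization bound for the network run in this way (Theorem 2), and a capacity bound $K^{dL+o(1)}$ for fixed $d$ and $L$ (Theorem 3). Some change to the usual inference rules is necessary (Proposition 1).

3. In Section 5, we prove lower bounds. One hidden layer has capacity polynomial in $K$ and $d$. Two sufficiently wide hidden layers compute every Boolean function with $K=O(d^4)$ (Theorem 4). At large width, the exponent $dL$ is correct up to an additive $4d$ (Theorem 5). At large fixed depth, the capacity remains near the parameter count at dropout error $\exp(-m^{1-O(1/L)})$ (Theorem 6).

The key observation is that most units are affine on most small regions, and a network with very small dropout error can do without the remaining ones.

## 2. Preliminaries

**Notation:** We write $[u]_+=\max\{u,0\}$, and $\circ$ for the entrywise product. The keep probability is $p\in(0,1)$, and $q=1-p$. Positive constants $c,C$ depend only on $p$ and may change from line to line. The data distribution on $\mathbb R^d\times\{\pm1\}$ is $\mathcal P$, and $\mathcal P_n$ is the empirical distribution of $n\ge2$ independent samples.

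### 2.1. Networks, Dropout, and Capacity

A network $h$ has $L$ hidden layers of width $m$, with arbitrary real weights and biases. Narrower layers are padded with zero units. A mask $\xi$ consists of $M=Lm$ independent Bernoulli$(p)$ variables, and

$$z^{(0)}=x,\qquad z^{(\ell)}=p^{-1}\xi^{(\ell)}\circ[W_\ell z^{(\ell-1)}+\theta_\ell]_+,\qquad h_\xi(x)=w^\top z^{(L)}+\theta .$$

Weight scaling is the inference rule that replaces every mask entry by $p$. The *dropout training error* is $\mathbb E_{\mathcal P_n}\Pr_\xi(yh_\xi(x)\le0)$.

For $K\ge2$, an example $(x,y)$ is **$K$-stable** for $h$ if

$$\Pr_\xi\big(yh_\xi(x)\le0\big)\le e^{-M/K}.$$

If the dropout training error is at most $e^{-2M/K}$, Markov's inequality makes all but an $e^{-M/K}$ fraction of the sample $K$-stable.

Let $\operatorname{cap}(d,L,m,K)$ be the largest size of a subset of $\mathbb R^d$ such that, for each labeling, some network makes all its examples $K$-stable. This is the VC dimension of a partial concept class (Alon et al., 2021). The *width-free capacity* is

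$$\operatorname{cap}(d,L,K)=\sup_{m\ge3K/L}\operatorname{cap}(d,L,m,K).$$

The restriction on $m$ only says that the permitted error is at most $e^{-3}$.

## 3. A Regularity Lemma for Networks with Dropped Units

Stability under random masks allows a further set of units to be dropped, even one chosen after seeing the input.

**Lemma 1.** *Let $\gamma\in(0,1/2)$ satisfy $\gamma\log(e/(q\gamma))\le1/(2K)$, and let $(x,y)$ be $K$-stable. With probability at least $1-e^{-M/(2K)}$ over $\xi$, every mask $\xi'$ obtained by switching off at most $\gamma M$ more units satisfies $yh_{\xi'}(x)>0$.*

We choose these units by means of cuttings from computational geometry (Clarkson, 1987; Chazelle & Friedman, 1990). The following form is standard. We include a proof to make the dependence on $d$ explicit.

**Lemma 2.** *Given $m$ affine functions on $\mathbb R^d$ and $\gamma\in(0,1/2)$, one can cover $\mathbb R^d$ by at most*

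$$T=\big(Cd^3\gamma^{-1}\log(d/\gamma)\big)^d$$

*polyhedra, each defined by $d+1$ inequalities, so that at most $\gamma m$ of the functions take both signs on any one polyhedron.*

An *affine tree* has a polyhedron of this form on each edge and an affine function at each leaf. The polyhedra leaving any node cover $\mathbb R^d$. An input follows the first edge whose polyhedron contains it, and the tree returns the value of the leaf function.

**Theorem 1.** *Let $\gamma\in(0,1/2)$. For every network and every mask there is an affine tree of depth $L$, with at most $T$ children per node, that has the following property. Each edge at depth $\ell$ carries a set of at most $\gamma m$ units of layer $\ell$. For every $x$, switching off the units on the path of $x$ makes the masked network's output exactly equal to that of the tree.*

An unmodified network can have on the order of $m^{dL}$ linear regions for fixed $d,L$ (Montúfar et al., 2014). Theorem 1 replaces $m$ by roughly $1/\gamma$. Because the equality is exact, large weights in later layers have no approximation error to amplify. All proofs are in the Appendix.

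## 4. Generalization Error Bounds

Fix $K$, and take $\gamma=c/(K\log K)$ small enough for Lemma 1. Let $h^\flat_\xi(x)$ be the output described in Theorem 1. It is a forward pass with the trained weights and a dropout mask, in which at most a $\gamma$-fraction of additional units is switched off. Choosing these units uses no training data. Put

$$\Gamma=\big(Cd^3K\log^2(dK)\big)^{dL}.$$

**Theorem 2.** *Fix $d$, $L$, $K\ge2$, $\delta\in(0,1)$ and any $\mathcal P$. With probability at least $1-\delta$, simultaneously for all widths and all networks,*

$$\Pr_{\mathcal P,\xi}\big(yh^\flat_\xi(x)\le0\big)\le2\,\mathcal P_n(\text{not $K$-stable})+2e^{-M/(2K)}+C\,\frac{\Gamma\log n+\log(1/\delta)}{n}.$$

The same argument bounds the capacity of ordinary dropout networks, whose definition involves no modified inference.

**Theorem 3.** *For all $d,L\ge1$ and $K\ge2$, $\operatorname{cap}(d,L,K)\le C\Gamma\log\Gamma$.*

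For polyhedral targets, minimizing the dropout error keeps $K$ bounded as the width grows. No margin between the classes is needed.

**Corollary 1.** *Suppose $y$ is any Boolean function of $s$ halfspace indicators of $x$. Let $L=4$, $m\ge Cs^42^s$ and $K=Cs^4$. With probability at least $1-\delta$, every global minimizer of the dropout training error satisfies*

$$\Pr_{\mathcal P,\xi}\big(yh^\flat_\xi(x)\le0\big)\le4e^{-cm/s^4}+\frac{(Cds)^{24d}\log n+C\log(1/\delta)}{n}.$$

As in compression bounds (Arora et al., 2018), the guarantee concerns a predictor derived from the trained one. Here it cannot be transferred to the usual inference rules.

**Proposition 1.** *Let $x$ be uniform on a circle in $\mathbb R^2$, and let $\varepsilon\in(0,1/2)$. Given a sample of $n$ distinct points and any network, one can add at most $Cn\log(L/\varepsilon)$ units per layer so that:*

- *the output on every sample point is unchanged for every mask;*
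- *weight scaling and prediction with a random mask both have test error at least $\mathcal P(y=1)-2\varepsilon$.*

The added units are silent on the sample, so the dropout objective cannot see them. This is a concrete form of the overfitting of the regularizer for which Mou et al. (2018) introduce their auxiliary complexity term.

## 5. Memorization under Dropout

A network of width $K$ has only $O(dK+LK^2)$ parameters, so one might expect $\Gamma$ to be very wasteful. In this section we show that it is nearly optimal.

Protecting a computation by replication goes back to von Neumann (1956), and Manita et al. (2022) use it for dropout. Protection by codes appears in Gál & Szegedy (1995) and Spielman (1996). Our constructions must keep the failure exponent proportional to the whole width, although the number of stored labels is far larger than $K$.

### 5.1. Two Hidden Layers Store Every Boolean Function

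With a single hidden layer, the expectation of a polynomial bound is correct.

**Proposition 2.** $\operatorname{cap}(d,1,K)\le CdK^2\log^3(dK)$.

A second layer changes this. The first layer can hold the indicator vector of the input in a Hadamard basis, where no small set of units is essential.

**Lemma 3.** *Let $b\ge1$, $\eta\in(0,1)$ and $w\ge Cb^42^b/\eta^2$. There is a dropout layer of width $w$, with a linear read-out $v\in\mathbb R^{\{0,1\}^b}$, that has the following property. If its input is within $\eta/(4b)$ of $\beta\in\{0,1\}^b$ in each coordinate, then*

$$\Pr\big(\|v-e_\beta\|_2>\eta\big)\le\exp(-c\eta^2w/b^4).$$

**Theorem 4.** *For every $f:\{0,1\}^b\to\{\pm1\}$ and $m\ge Cb^42^b$, some network with two hidden layers has dropout error at most $\exp(-cm/b^4)$ at every $(\beta,f(\beta))$. This remains true if each input coordinate is perturbed by at most $c/b$. In particular,*

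$$\operatorname{cap}(d,2,K)\ge2^{\min\{d,\lfloor cK^{1/4}\rfloor\}}.$$

### 5.2. Extracting One Digit per Layer

To obtain the exponent $dL$, each layer must read about $\log K$ new bits from each coordinate. The usual sawtooth construction (Montúfar et al., 2014) does this by exact cancellation among about $K$ units, which dropout destroys. We instead store a number as the ratio of two signals. With rapidly increasing weights, only two units per layer need to survive.

**Lemma 4.** *Let $J\ge2$ be a power of two, $D\ge1$, $b=dD\log_2J$ and $\delta\in(0,1/2)$. Put $K_0=CJp^{-4D}b^4/\delta^3$. There are points $x_\beta\in\mathbb R^d$, indexed by $\beta\in\{0,1\}^b$, with the following property. For every $w\ge bK_0$, some network with $D+2$ hidden layers of width $w$ has an affine read-out $\tilde\beta$ satisfying, on every input $x_\beta$,*

$$\Pr\big(\|\tilde\beta-\beta\|_\infty>\delta\big)\le e^{-w/K_0}.$$

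Composing this with Theorem 4 gives the counterpart of Theorem 3.

**Theorem 5.** *For $L\ge5$, $K\ge2$ and $m\ge K^{dL}$,*

$$\operatorname{cap}(d,L,m,K)\ge\left(\frac{K}{e^{CL}(d\log K)^7}\right)^{d(L-4)}.$$

*Consequently, for fixed $d$ and $L\ge5$, as $K\to\infty$,*

$$K^{d(L-4)-o(1)}\le\operatorname{cap}(d,L,K)\le K^{dL+o(1)}.$$

### 5.3. Reaching the Parameter Count

The networks above store fewer labels than they have units. By storing Reed–Muller codewords in a weight matrix and decoding them along lines (Beaver & Feigenbaum, 1990), we can approach the number of weights.

**Theorem 6.** *Fix $L>200$. For all sufficiently large $m$, depending on $L$ and $p$, and all $d\ge1$,*

$$\operatorname{cap}\big(d,L,m,\,m^{200/L}\big)\ge m^{2-200/L}.$$

### 5.4. Discussion about the Bounds

**When dropout improves on parameter counting:** Fix $d$ and a large $L$, and write the permitted error as $\exp(-m^{1-\kappa})$. Parameter counting gives capacity $\tilde O(m^2)$. Theorem 3 gives $m^{\kappa dL+o(1)}$, which is $m^{1+o(1)}$ at $\kappa=1/(dL)$. At $\kappa=200/L$, Theorem 6 shows that the capacity is nearly quadratic. For fixed $d$, the transition therefore occurs at $\kappa$ of order $1/L$. At constant or polynomially small dropout error, the worst-case capacity of such networks remains nearly quadratic.

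**What dropout limits:** The quantity $K^{dL}$ is the number of linear regions of a width-$K$ network. A wide dropout network can be reduced to about that many regions, but it can label nearly that many independently.

**Other test-time rules:** The standard VC lower bound applies to any set counted by the capacity. When that set has at least two points, every learning rule has expected error at least $c\min\{1,\operatorname{cap}/n\}$ on some distribution whose examples are all $K$-stable for one network. For fixed $d$ and $L\ge5$, no choice of inference rule can therefore replace $\Gamma$ by less than $K^{d(L-4)-o(1)}$.

**Geometry of the data:** If the inputs lie in a given affine subspace of dimension $r$, the construction can be carried out there. Then $r$ replaces $d$ in Theorems 1–3.

## 6. Conclusion

Standard dropout limits the capacity of deep ReLU networks independently of width, weights and data distribution. The controlling quantity is the number of hidden units divided by the logarithm of the inverse dropout error. The control is weak: it requires very small error, and it is exponential in the product of dimension and depth. Our lower bounds show that both limitations are inherent.

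We have determined the exponent of $K$ only up to an additive $4d$. We also make no claim that gradient methods reach the error levels at which the upper bound becomes useful.

## Appendix A. Proofs of the Upper Bounds

### A.1. Proof of Lemma 1

If $\xi'$ arises from $\xi$ by switching off $j$ units, then $\Pr(\xi)\le q^{-j}\Pr(\xi')$. Each $\xi'$ arises in this way from at most $\binom Mj$ masks. Summing over the masks $\xi'$ that misclassify $x$, the exceptional event has probability at most

$$e^{-M/K}\sum_{j\le\gamma M}\binom Mjq^{-j}\le e^{-M/K}\Big(\frac e{q\gamma}\Big)^{\gamma M}\le e^{-M/(2K)}.\qquad\blacksquare$$

### A.2. Proof of Lemma 2

Identify $x$ with $(x,1)$, so that the functions become linear forms $f_1,\dots,f_m$ on $\mathbb R^{d+1}$. Zero forms can be ignored. The sets

$$R(u,v)=\{j:f_j(u)>0>f_j(v)\}$$

form a range space of VC dimension $O(d)$. Put $\epsilon=\gamma/(d+1)^2$. By the $\epsilon$-net theorem (Haussler & Welzl, 1987), some set of $O(d\epsilon^{-1}\log(d/\epsilon))$ indices meets every $R(u,v)$ of size greater than $\epsilon m$. Take the corresponding hyperplanes and add the coordinate hyperplanes. This gives a central arrangement of $t\le Cd^3\gamma^{-1}\log(d/\gamma)$ hyperplanes whose cells are pointed cones.

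Choose a point in the relative interior of each nonzero face. Each complete flag $F_1\subset\dots\subset F_{d+1}$ of faces gives a simplicial cone generated by the chosen points. These cones form the barycentric subdivision, so they cover $\mathbb R^{d+1}$. Each is defined by $d+1$ inequalities.

The chain of linear spans of a flag is specified by $d$ hyperplanes. Given the spans and $F_{i-1}$, there are two choices for $F_i$. Hence there are at most $2^{d+1}t^d\le T$ cones.

If $f_j$ takes both signs on a cone, then $j\in R(u,v)$ for two of its generators. These lie in one closed cell, so $R(u,v)$ misses the net and has size at most $\epsilon m$. There are at most $(d+1)^2$ pairs of generators. Intersecting the cones with $\{(x,1)\}$ proves the lemma. ∎

### A.3. Proof of Theorem 1

We construct the tree from the root and maintain the following invariant. At a node of depth $\ell-1$, after the units on its path are switched off, the pre-activations of layer $\ell$ agree with $m$ fixed affine functions on all inputs reaching the node. This holds at the root.

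Apply Lemma 2 to these functions, and create a child for each polyhedron. On its edge, place the units whose functions take both signs on that polyhedron. On the inputs reaching the child, the ReLU of every other unit is either identically zero or equal to its affine function. Thus $z^{(\ell)}$ is affine there, and the invariant passes to the child. At depth $L$ the output is affine. ∎

### A.4. Proofs of Theorems 2 and 3

Let $\mathcal T$ be the class of all affine trees of depth $L$ with $\lfloor T\rfloor$ children per node. Smaller trees are included by repeating children. This class does not depend on $m$.

Such a tree uses at most $2(d+1)T^L$ halfspaces and $T^L$ leaf functions. By Sauer's lemma, each produces at most $(n+1)^{d+1}$ patterns on $n$ labeled points. The number of error patterns of $\mathcal T$ therefore satisfies

$$\Pi(n)\le(n+1)^{3(d+1)^2T^L}\le(n+1)^\Gamma .$$

The relative VC inequality (Boucheron et al., 2005, Theorem 5.1) implies that, with probability at least $1-\delta$, every $g\in\mathcal T$ satisfies

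$$\mathcal P(yg\le0)\le2\mathcal P_n(yg\le0)+C\,\frac{\log\Pi(2n)+\log(4/\delta)}n .$$

Apply this to $g=h^\flat_\xi$ and average over $\xi$. By Lemma 1, a $K$-stable example is misclassified by $h^\flat_\xi$ with probability at most $e^{-M/(2K)}$. This proves Theorem 2.

For Theorem 3, take $n$ points as in the definition of capacity. Since $e^{-M/(2K)}\le e^{-3/2}<1/4$, every labeling is within Hamming distance $n/4$ of a labeling produced by $\mathcal T$. A ball of that radius has at most $2^{0.82n}$ elements. Hence $2^{0.18n}\le(n+1)^\Gamma$, which gives $n\le C\Gamma\log\Gamma$. ∎

### A.5. Proof of Proposition 2

Take $\gamma$ as in Section 4 and $t=\lceil C\gamma^{-2}\rceil$. Write $h_\xi(x)=\theta+\sum_{j\le m}a_j$, where $a_j$ is the contribution of unit $j$.

Suppose first that $\gamma m\ge2$, so that $k=\lfloor\gamma m\rfloor\ge\gamma m/2$. Choose $\epsilon\in[\gamma/8,\gamma/4]$ with $\epsilon t$ an integer. Sample $t$ units uniformly with replacement. Let $G_\pm(u)$ and $\hat G_\pm(u)$ be the fractions of all units and of sampled units with $\pm a_j>u$. Put

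$$\hat S_\pm=m\int_0^\infty[\hat G_\pm(u)-\epsilon]_+\,du .$$

This is $m/t$ times the sum of the sampled values $[\pm a_j]_+$, omitting the largest $\epsilon t$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, $\|\hat G_\pm-G_\pm\|_\infty\le\epsilon$ for both signs with probability at least $0.98$. Since $2\epsilon m\le k$, it follows that

$$\int_0^\infty[mG_\pm(u)-k]_+\,du\le\hat S_\pm\le\sum_j[\pm a_j]_+ .$$

The left side is the right side with its $k$ largest terms omitted. By Lemma 1, $\theta+\hat S_+-\hat S_-$ therefore has the correct sign at a stable example with probability at least $0.98-e^{-3/2}>3/4$. If instead $\gamma m<2$, then $m\le t$, and we use $h_\xi$ itself.

Either rule has $O(td)$ real parameters. Its labels on $n$ points are determined in three rounds: signs of pre-activations, signs and order of contributions, and signs of outputs. Each round involves $O(nt^2)$ polynomials of degree at most two in the parameters.

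By Warren (1968), $r$ polynomials of degree at most two in $k'$ variables have at most $(Cr)^{k'}$ sign patterns. There are thus at most $(Cnt)^{Ctd}$ labelings. The Hamming argument of A.4 gives $n\le Ctd\log(td)\le CdK^2\log^3(dK)$. ∎

## Appendix B. The Constructions

A *group* is a set of $g$ identical units, whose masked outputs the next layer averages. That average is their common value times a multiplier $\mu$. Hoeffding's inequality gives

$$\Pr(|\mu-1|>\epsilon)\le2e^{-2p^2\epsilon^2g},\qquad\text{and}\qquad\Pr(\mu=0)=q^g. \tag{1}$$

To *relay* an estimate $u$ of a bit through a layer, use a group computing $[u]_+$. For $u\le2$, this increases the error by at most $2|\mu-1|$. Masks in different layers are independent, so the constructions compose by conditioning on earlier layers.

### B.1. Proof of Proposition 1

For each of the $n$ open arcs between consecutive sample points, choose an affine function that is positive on that arc and nowhere else on the circle. Add a first-layer group of $g=\lceil\log(L/\varepsilon)/\log(1/q)\rceil$ units for each function. In each later layer, add one group of $g$ units that sums the added units below it. Connect the added units in layer $L$ to the output with weight $-H$.

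All added units vanish on the sample. At any other point of the circle, the weight-scaled output tends to $-\infty$ as $H\to\infty$. So does the masked output, except with probability at most $Lq^g\le\varepsilon$. Dominated convergence gives the claim for large $H$. ∎

### B.2. Proof of Lemma 3

Let $N=2^b$ and

$$\chi(u)=\sum_{j=0}^b\alpha_j[u-j+1]_+,\qquad\alpha_0=1,\quad\alpha_1=-3,\quad\alpha_j=4(-1)^j\ \ (j\ge2).$$

This function is $2$-Lipschitz and equals $(-1)^u$ at $u=0,\dots,b$.

Let $\tilde\beta$ denote the input. For each $S\in\{0,1\}^b$ and each $j$, use a group of $g=\lfloor w/((b+1)N)\rfloor$ units computing $[S\cdot\tilde\beta-j+1]_+$. Combining the groups with coefficients $\alpha_j$ gives an unbiased estimate $\tilde\chi_S$ of $\chi(S\cdot\tilde\beta)$. Define

$$v_a=N^{-1}\sum_S(-1)^{S\cdot a}\tilde\chi_S .$$

Since $|\mathbb E\tilde\chi_S-(-1)^{S\cdot\beta}|\le\eta/2$, Parseval's identity gives $\|\mathbb Ev-e_\beta\|_2\le\eta/2$.

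For a unit vector $u$, we have $\langle u,v\rangle=\sum_S\hat u_S\tilde\chi_S$ with $\sum_S\hat u_S^2=1/N$. This is a linear function of independent mask bits. The sum of its squared coefficients is at most

$$\frac{16(b+1)(b+2)^2}{p^2gN}\le\frac{Cb^4}w .$$

Apply Hoeffding's inequality on a $1/2$-net of the unit sphere, of size at most $5^N$. This gives

$$\Pr\big(\|v-\mathbb Ev\|_2>\eta/2\big)\le5^N\exp(-c\eta^2w/b^4).$$

The lower bound on $w$ absorbs the factor $5^N$. ∎

### B.3. Proofs of Theorem 4 and Corollary 1

Use Lemma 3, with $w=m$ and $\eta=p/10$, as the first layer. Let $\sigma$ range over the $2N$ vectors $\pm((-1)^{S\cdot a})_a$. For each $\sigma$ and each $y\in\{\pm1\}$, put in the second layer $g=\lfloor m/(4N)\rfloor$ copies of

$$\Big[\sum_{a:f(a)=y}\sigma_av_a\Big]_+ ,$$

each with output weight $y/(2Ng)$.

If $v=e_\beta$, exactly $Ng$ units are active. They all have value one and belong to the label $f(\beta)$. The signed output is then $\operatorname{Bin}(Ng,p)/(2Ngp)$, which is at least $1/4$ except with probability $e^{-pNg/8}$.

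For every vector $u$, orthogonality gives $\operatorname{avg}_\sigma|\langle\sigma,u\rangle|\le\|u\|_2$. Replacing $e_\beta$ by any $v$ within distance $\eta$ therefore changes the output by at most $2\eta/p=1/5$, for every second-layer mask. This proves the error bound. Taking $b=\min\{d,\lfloor cK^{1/4}\rfloor\}$ gives the capacity bound of Theorem 4.

For Corollary 1, write the indicators as $\mathbf 1\{f_j(x)\le0\}$ with $f_j$ affine. For each $j$, use a first-layer group of $\lfloor m/s\rfloor$ units computing $[f_j]_+$. Follow it by a group of the same size computing $[1-Hu_j]_+$, where $u_j$ is the average of the first group.

For large $H$, the second group computes the indicator at any sample point, unless the first group is entirely dropped. By (1), all $s$ indicators are read to accuracy $c/s$, except with probability $Cs\,e^{-cm/s^3}$. Appending Theorem 4 gives dropout training error at most $e^{-cm/s^4}\le e^{-2M/K}$.

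Every minimizer does at least as well, so its fraction of unstable examples is at most $e^{-M/K}$. Apply Theorem 2, noting that $\Gamma\le(Cds)^{24d}$. ∎

### B.4. Proof of Lemma 4

We first treat one input coordinate.

**The points.** Let $I=[1/4,1/3]$, and let $\varphi$ be the increasing affine map from $I$ onto $[2,2J+1]$. For $k=1,\dots,J$, define

$$I_k=\{\rho:\varphi(\rho)-2k\in[1/3,1/2]\}\subset I,\qquad f_k(\rho)=\frac{\varphi(\rho)-2k}{\varphi(\rho)-2k+1}.$$

Each $f_k$ maps $I_k$ onto $I$. Taking preimages, every digit string $(k_1,\dots,k_D)$ has a point $x=\rho_0$ whose orbit $\rho_\ell=f_{k_\ell}(\rho_{\ell-1})$ satisfies $\rho_{\ell-1}\in I_{k_\ell}$ for all $\ell$. Fix one such point per string. Its bits are those of $k_1-1,\dots,k_D-1$.

**One thread.** We describe a narrow network, called a thread, with large parameters $\Lambda$ and $H$. Start from $(U_0,V_0)=(x,1)$. For $\ell\le D$, layer $\ell$ contains the *folding units*

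$$F_k=\big[V\varphi(U/V)-2kV\big]_+,\qquad G_k=\big[V\varphi(U/V)-(2k-1)V\big]_+\qquad(k\le J).$$

Here $(U,V)=(U_{\ell-1},V_{\ell-1})$, and $V\varphi(U/V)$ denotes the corresponding linear form in $(U,V)$. With tildes denoting masked outputs, set

$$U_\ell=\sum_k\Lambda^k\tilde F_k,\qquad V_\ell=\sum_k\Lambda^k\tilde G_k .$$

For each binary position, let $\varepsilon_k=\pm1$ encode that bit of $k-1$, and put $Z=\sum_k\varepsilon_k\Lambda^k\tilde G_k$. Level $\ell$ has three further kinds of units.

- Layer $\ell+1$ contains two *alarm* groups of size $g$, computing $[U_\ell-V_\ell/2]_+$ and $[V_\ell/5-U_\ell]_+$.
- For each binary position, layer $\ell+1$ contains two *sign* groups of size $g$, computing $[\pm Z]_+$. Their averages are denoted $Z^\pm$.
- For each binary position, layer $\ell+2$ contains two *read-out* units $R^\pm=[1-HZ^\mp]_+$.

In addition, every unit of the thread in layer $\ell+2$ receives weight $-H$ from each alarm unit of level $\ell$. Always $R^\pm\in[0,1]$.

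**Behavior of a thread.** Say that level $\ell$ *succeeds* if $F_{k_\ell}$ and $G_{k_\ell}$ are both retained. We show by induction that, if levels $1,\dots,\ell$ succeed, then $V_\ell>0$ and $U_\ell/V_\ell\to\rho_\ell$ as $\Lambda\to\infty$. In particular their alarms vanish for large $\Lambda$. There are finitely many inputs and masks, so one $\Lambda$ will serve for all.

Assume the claim through level $\ell-1$. The active folding units at level $\ell$ are then exactly those with index at most $k_\ell$. Their values, divided by $V_{\ell-1}$, have positive limits. Let $i$ and $j$ be the largest indices of retained active $F$-units and $G$-units, with value zero if there are none. There are four cases.

1. If $i=j=k_\ell$, the level succeeds and $U_\ell/V_\ell\to\rho_\ell$. This completes the induction.
2. If $0<i=j<k_\ell$, the ratio tends to $f_i(\rho_{\ell-1})\ge7/10$, so an alarm is positive.
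3. If $i\ne j$, the ratio tends to $0$ or $\infty$, so an alarm is positive.
4. If $i=j=0$, then $U_\ell=V_\ell=Z=0$.

Fix $\Lambda$, and then take $H$ large enough for the following two statements. Up to the first failed level, a positive sign group with a retained unit silences the read-out that it inhibits. If the first failed level is $\ell$, a positive alarm group of that level with a retained unit silences all of layer $\ell+2$. This is possible because the finitely many values that must be dominated do not depend on $H$.

Consider a read-out pair of level $\ell$. If levels $1,\dots,\ell$ succeed, then $Z$ has sign $\varepsilon_{k_\ell}$. Hence $R^+-R^-=\varepsilon_{k_\ell}$, unless the positive sign group is entirely dropped.

Suppose instead that the first failure occurs at level $\ell'\le\ell$. In case 4, all subsequent folding, alarm and sign units vanish, since they have no biases. Thus $R^+=R^-$. In cases 2 and 3, layer $\ell'+2$ vanishes unless the positive alarm group is entirely dropped. The read-outs of level $\ell'$ then both equal zero, and those of later levels both equal one.

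In each case, the group that must survive is determined by the masks of the folding units, and its own mask is independent of them. Therefore

$$\big|\mathbb E(R^+-R^-)-\varepsilon_{k_\ell}p^{2\ell}\big|\le2q^g. \tag{2}$$

**Averaging threads.** Put $\delta'=\delta/(D+1)$, and choose the least $g$ with $2q^g\le\delta'p^{2D}$. Run $r$ disjoint copies of the thread, and estimate a bit of level $\ell$ by

$$\tfrac12+\tfrac12p^{-2\ell}\operatorname{avg}\big(\tilde R^+-\tilde R^-\big).$$

By (2) and Hoeffding's inequality, the error exceeds $\delta'$ with probability at most $2\exp(-r\delta'^2p^{4D+2}/2)$.

Use the product point set in $\mathbb R^d$, with separate threads for each coordinate. A thread has width at most $CJb/\delta$, and $d,D\le b$. Half of the width $w$ thus accommodates $r\ge cw\delta/(Jb^2)$ threads per coordinate.

Use the other half to relay the estimates to layer $D+2$, in groups of size $\lfloor w/(2b)\rfloor$, allowing error $\delta'$ per relay. There are at most $2b^2$ failure events. Each has probability at most

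$$2\exp\big(-cw\delta^3p^{4D}/(Jb^4)\big)\le2e^{-5w/K_0}.$$

Since $w\ge bK_0$, their sum is at most $e^{-w/K_0}$. ∎

### B.5. Proof of Theorem 5

Apply Lemma 4 with $D=L-4$, $w=m$ and $\delta=c/b$, and append the two layers of Theorem 4. For $J\le K$ we have $b\le dL\log_2K$, and hence

$$2LK_0\le Je^{CL}(d\log K)^7 .$$

Choose the largest power of two $J$ for which the right side is at most $K$. If there is no such $J\ge2$, the theorem holds after enlarging $C$, because the capacity is always at least one.

Otherwise $b$, $K_0$ and $Cb^4$ are at most $K$, and $2^b\le K^{d(L-4)}$. Both width requirements follow from $m\ge K^{dL}$. Every labeling of the $2^b=J^{d(L-4)}$ points is then realized with error at most $2e^{-m/K_0}\le e^{-Lm/K}$ at each point. This gives the lower bound, and Theorem 3 gives the upper bound. ∎

### B.6. Proof of Theorem 6

It suffices to treat $d=1$. Put $s=\lfloor(L-7)/3\rfloor$. Let $J$ be the largest power of two with $J^{s+31}\le m$, let $N=J^s$, and choose a prime $Q\in(J/2,J]$. In this proof, asymptotic notation refers to $J\to\infty$ with $L$ and $p$ fixed.

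**The code.** Polynomials of total degree at most $Q-2$ on $\mathbb F_Q^s$ form a space of functions of dimension $\binom{Q-2+s}s=\Omega(N)$. Choose a set $X\subset\mathbb F_Q^s$ of that size on which they take arbitrary values. Every such polynomial satisfies

$$\sum_{\lambda\in\mathbb F_Q\setminus\{0\}}P(i+\lambda u)=-P(i)\qquad(i,u\in\mathbb F_Q^s), \tag{3}$$

because a univariate polynomial of degree at most $Q-2$ sums to zero over $\mathbb F_Q$.

Use the points of Lemma 4 with $D=2s$. Regard the first $s$ digits as a row index $a\in[N]$, and keep the points whose last $s$ digits encode an element $i\in X$. There are $\Omega(N^2)$ such points. Given a labeling, choose $P_a$ so that $P_a(i)=1$ for positive labels and $P_a(i)=0$ for negative labels. Represent field values by integers in $[0,Q)$.

**Reading the address.** Apply Lemma 4 with $\delta=J^{-9}$ and $w=J^{30}N$, noting that $K_0\le J^{29}$ for large $J$. Relay the bits as far as they are needed, in groups of size $J^{29}N$. Insert $L-3s-7$ relay layers at this point, so that the final depth is $L$.

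Apply Lemma 3 to the bits of $a$, with the same $w$ and with $\eta=J^{-8}$. Except with probability $e^{-\Omega(JN)}$, all bit errors are $O(J^{-9})$ and $\|v-e_a\|_2\le J^{-8}$.

All remaining quantities, apart from the inhibitors below, are computed by groups of size $J^{15}$. There are $O(J^2N)$ such groups. Call one *faulty* if its multiplier differs from one by more than $J^{-5}$. By (1) and independence, at least $N/J^2$ groups are faulty with probability at most

$$2^{O(J^2N)}\big(2e^{-2p^2J^5}\big)^{N/J^2}=e^{-\Omega(J^3N)}.$$

We assume from now on that fewer are faulty.

**Retrieving the row (one layer).** Choose signs so that the matrix $A_{u,a'}=\pm P_{a'}(u)$ has operator norm at most $CJ\sqrt N$. Independent random signs achieve this with positive probability, since the entries are bounded by $J$ and both dimensions are at most $N$ (Vershynin, 2018, Theorem 4.4.5).

At each position $u\in\mathbb F_Q^s$, compute $|(Av)_u|$ using two groups. Its distance from $P_a(u)$ is at most $|(A(v-e_a))_u|$. The squares of these distances sum to $O(NJ^{-14})$. Hence the distance exceeds $J^{-5}$ at only $O(N/J^4)$ positions.

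**Shifting by $i$ ($s$ layers).** For each coordinate $j\le s$ and each $t\in\mathbb F_Q$, let $\Delta_{j,t}$ be the Hamming distance between the bits of $t$ and the bits of $i_j$. This is an affine function of the latter bits, and we evaluate it at their estimates.

An *inhibitor* group of size $JN$ computes $[\Delta_{j,t}-1/2]_+$ in the layer before stage $j$. Its value is exactly zero if $t=i_j$, and at least $1/4$ otherwise. Every inhibitor group has a retained unit, except with probability $e^{-\Omega(JN)}$.

Stage $j$ replaces the current array $Y$ by

$$Y'(u)=\sum_{t\in\mathbb F_Q}\big[Y(u+te_j)-H\cdot\mathrm{inhibitor}_{j,t}\big]_+ .$$

The arrays are nonnegative and bounded uniformly in $H$. For large $H$, only the term $t=i_j$ can therefore be nonzero. After $s$ stages, position $u$ holds the value retrieved at $i+u$, multiplied by $s+1$ group multipliers. Distinct positions use distinct groups. Thus all but $2N/J^2$ positions hold $P_a(i+u)+O(J^{-4})$.

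**Decoding (three layers).** For each direction $u\in\mathbb F_Q^s$, form $\Sigma_u=\sum_{\lambda\ne0}Y(\lambda u)$. Let $\Phi$ interpolate the values $-1$ at multiples of $Q$ and $+1$ at the other integers of $[0,Q^2]$. It can be written as a $2$-Lipschitz function

$$\Phi(t)=\sum_{j=0}^{Q^2}\alpha_j[t-j+1]_+,\qquad|\alpha_j|\le4 .$$

The first decoding layer computes the terms of $\Phi(\Sigma_u)$; call their masked combination $\tilde\Phi_u$. The second computes $[\pm\tilde\Phi_u]_+$, with averages $Z_u^\pm$. The third computes $R_u^\pm=[1-4Z_u^\mp]_+$. The output is the average over $u$ of the masked values of $R_u^+-R_u^-$.

Call $u$ *good* if all positions $\lambda u$ with $\lambda\ne0$ are accurate and none of its decoding groups is faulty. For each $\lambda\ne0$, the map $u\mapsto\lambda u$ is a bijection. At most $3N/J=o(Q^s)$ directions therefore fail to be good.

For a good direction, (3) shows that $\Sigma_u$ is within $O(J^{-3})$ of an integer in $[0,Q^2]$ congruent to $-P_a(i)$. The multipliers change $\Phi(\Sigma_u)$ by $O(J^4\cdot J^{-5})$. Hence $\tilde\Phi_u$ is within $o(1)$ of the label, and so is the contribution of this direction. Every other direction contributes at most $1/p$ in absolute value. The output has the correct sign.

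**Counting.** For large $J$, every layer has at most $J^{31}N\le m$ units, and the total failure probability is at most $e^{-N}$. Since $s+31>L/3$, we have $N\ge2^{-s}m^{1-93/L}$. For large $m$, the $\Omega(N^2)$ points therefore number at least $m^{2-200/L}$, and $Lm/N\le m^{200/L}$. Every labeling of them is thus $m^{200/L}$-stable for some network. ∎
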